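# The Shelf Life of Backlog Information in Multi-Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this article, we ask how long a report of the queue lengths along a wireless route remains useful for setting the deadline of a message. The route is stable and has $N$ hops. The link capacities are i.i.d. over links and slots, have finite moments, and can fall below the traffic rate $\rho$. We find that a report expires at the age $\rho\,\partial w/\partial\rho$, where $w$ is the stationary deadline. For constant-rate traffic, a version of this rule with difference quotients holds for every $N$. For $N\to\infty$ and violation probability $e^{-\lambda N}$, the rule is exact with the left derivative: some report shortens the deadline by order $N$ if and only if its age per hop is below this threshold. For large enough $\lambda$, the same is true of a typical report. For short-range dependent bursty traffic, at all but countably many rates, the limiting fraction of the delay variance that a report explains falls linearly with its age. It vanishes at the age given by the same rule, with $w$ the mean delay, and it is attained by a single partial sum of the backlogs.

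**Index Terms**—Transient analysis; delayed backlog information; delay prediction; stochastic network calculus; tandem queues

## I. Introduction

A source of time-critical messages must know which deadline the network can meet, and this depends on the data already queued along the route. Champati, Al-Zubaidy and Gross [1] derived a Wireless Transient Bound (WTB) that takes the backlog vector as an input. They also noted that this vector is outdated when it reaches the source, by $N-1$ slots if it is relayed over $N$ hops. They extended WTB to a report of age $d$ and observed numerically that the bound loosens as $d$ grows.

That observation concerns one bound. The corresponding question about the network itself is what an old report is worth when it is used optimally, and at what age it stops being worth collecting.

The literature on this question is small. Predictors based on past delays have been compared for a single service station [2]. Closest in aim, Mostafavi et al. [3] measure predictability from delayed observations in total variation and give spectral bounds. They model the hops as independent Markov chains. In a tandem, however, backlog that leaves one queue enters the next, and this coupling determines our answer.

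Our methods have several precedents. Lübben, Fidler and Liebeherr [4] obtain service bounds from stationary delay percentiles at different probing rates by a Legendre transform. For a single multiplexer, the most likely time to overflow is known to be a ratio of sensitivities of the overflow exponent [5]. Subadditivity gives laws of large numbers for long tandems [6] and lower-tail exponents in percolation [7]. The transport of Gaussian fluctuations along characteristics is known for solvable particle systems [8], [9], and it is reduced in [10] to unproved hypotheses for a model with general weights. Preliminary preprints described in [11] report finer scaling limits for planar percolation under model-specific assumptions; we do not use them. To our knowledge, the value of a backlog report in a long tandem has not been determined, even for solvable service laws.

The main contribution of this work is to identify the shelf life of a report for general fading. For constant-rate traffic, we bound it from both sides for every $N$ (Theorem 1). On long routes at exponentially small violation probability, we find the optimal transient deadline to first order (Theorem 2) and the exact shelf life (Theorem 3). For bursty traffic on long routes, outside a countable set of rates, we find the whole curve of value against age (Theorem 4).

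Section II describes the model and Section III collects the tools. Section IV presents the results, Section V evaluates them for two channels, and Section VI concludes. The longer proofs are in the Appendix.

## II. Network Model

### A. Queuing Model

We use the discrete-time, first-come first-served fluid tandem of [1]. Link $n$ can serve $s_{n,i}\ge0$ bits in slot $i\in\mathbb Z$, and served bits are available to link $n+1$ in the same slot. The $s_{n,i}$ are i.i.d. copies of a variable $s$ with mean $\mu$ and finite moments of all orders. Put $V(\theta)=\mathbb Ee^{-\theta s}$.

The source injects $a_i\ge0$ bits in slot $i$, at mean rate $\rho$, and $A(u,t)=\sum_{i=u}^{t-1}a_i$. Throughout,
$$0<\rho<\mu,\qquad \mathbb P(s<\rho)>0 .$$
Let $\mathbf x(t)$ be the backlog vector at the start of slot $t$, and let $B_k(t)=x_1(t)+\dots+x_k(t)$, with $B_0=0$. The dynamics are
$$B_k(t+1)=\max\{B_{k-1}(t+1),\ B_k(t)+a_t-s_{k,t}\}.\tag{1}$$
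The network is stationary unless stated otherwise. The virtual delay at time $0$ is
$$W=\min\{w\ge0: B_N(w)\le A(0,w)\}.$$
Note that $B_N(w)-A(0,w)$ is nonincreasing in $w$.

Traffic is *constant-rate* if $a_i=\rho$. It is *bursty* if it is stationary and independent of the channels, and if $\hat A(u,t)=A(u,t)-\rho(t-u)$ satisfies the following.

- **(T1)** $\|\hat A(0,t)\|_p\le C_p\sqrt t$ for every $p<\infty$.
- **(T2)** The law of $\hat A(0,t)/\sqrt t$ given $(a_i)_{i<0}$ converges weakly, in probability, to $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The same holds with time reversed.

Examples, when $\sigma>0$, are i.i.d. traffic with finite moments and functions of a finite irreducible Markov chain. Constants $C$ never depend on $N$.

### B. Problem Statement

A *report of age $d$* is the vector $\mathbf x(-d)$. Write $B_N^r$ for the stationary backlog under constant-rate traffic $r$, and set
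$$w_\varepsilon(r)=r^{-1}\min\{y:\mathbb P(B_N^r>y)\le\varepsilon\}.$$
For constant-rate traffic, $W>w$ means $B_N(w)>\rho w$. Without a report, the best deadline with violation probability at most $\varepsilon$ is therefore $\lceil w_\varepsilon(\rho)\rceil$. With the report $\mathbf x$, it is
$$\hat w_\varepsilon(\mathbf x,d)=\min\{w\ge0:\mathbb P_{\mathbf x}(W>w)\le\varepsilon\},$$
where $\mathbb P_{\mathbf x}$ refers to the network started from $\mathbf x$ at time $-d$. No valid transient bound can certify a shorter deadline. We seek the ages at which $\hat w_\varepsilon$ improves on $w_\varepsilon(\rho)$. For bursty traffic, we also seek the fraction of $\operatorname{Var}W$ that the report explains.

## III. Methodology and Existing Results

### A. Path Representation

A *cell* is a pair $(n,i)$. A *path* on $[u,t)$ picks one cell in each slot, with the link index nondecreasing in time. Let $S_{k,n}(u,t)$ be the least total capacity of a path within links $k,\dots,n$, and let $S_n=S_{n,n}$. Iterating (1) gives the usual network calculus formula
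$$B_n(t)=\max_{u\le t}\,[A(u,t)-S_{1,n}(u,t)].\tag{2}$$
Suppose the network starts at time $-d$ from $\mathbf x$, with partial sums $X_k$. Then $u$ is restricted to $u\ge-d$, and the maximum also includes the terms $X_k+A(-d,t)-S_{k,n}(-d,t)$ for $k\le n$.

Thus, for constant-rate traffic, $W>w$ holds under $\mathbb P_{\mathbf x}$ exactly when one of the following events occurs:
$$S_{1,N}(-u,w)<\rho u\ \ (1\le u\le d),\qquad S_{k,N}(-d,w)<X_k+\rho d\ \ (1\le k\le N).\tag{3}$$
For $\mathbf x=\mathbf 0$ the second family is redundant, so the empty report gives the shortest deadline. In the stationary network, $W>w$ holds exactly when the first event occurs for some $u\ge1$.

### B. Stationary Bound

There are $\binom{\ell+N-1}{\ell}$ paths of length $\ell$. Summing over them gives the bound of [12]:
$$\mathbb Ee^{\theta B_N^r}\le(1-e^{\theta r}V(\theta))^{-N}\quad\text{if }\theta>0\text{ and }e^{\theta r}V(\theta)<1.\tag{4}$$
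Such a $\theta$ exists exactly when $r<\mu$. In that case $B_N^r/N$ is bounded in every $L^p$.

Take an optimal path for the last $K$ of $N+K$ links, and precede it by an optimal path for the first $N$. This shows that $B^r_{N+K}$ dominates a sum of independent copies of $B_N^r$ and $B_K^r$. Hence $b_N(r)=\mathbb EB_N^r$ is superadditive, and we may define
$$q(r)=\lim_N b_N(r)/N=\sup_N b_N(r)/N,\qquad h_0(r)=q(r)/r.$$
These are the mean backlog and the mean delay per hop. By (2), $q$ is convex, so it is differentiable outside a countable set.

### C. Variance Inequalities

Let $f\in L^2$ be a function of countably many independent variables, and let $f^e$ be $f$ with variable $e$ resampled. The Efron–Stein inequality [13] states that
$$\operatorname{Var}f\le\sum_e\mathbb E(f-f^e)_+^2.\tag{5}$$
For a function of fair bits, let $\Delta_bf$ be its change when bit $b$ is flipped. Talagrand's inequality [14] bounds $\operatorname{Var}f$ by
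$$C\sum_b\frac{\|\Delta_bf\|_2^2}{1+\log(\|\Delta_bf\|_2/\|\Delta_bf\|_1)}.$$
Splitting the sum according to whether the ratio of norms exceeds $M>1$ gives
$$\operatorname{Var}f\le C\sum_b\Big(\frac{\|\Delta_bf\|_2^2}{\log M}+M^2\|\Delta_bf\|_1^2\Big).\tag{6}$$
This form extends to countably many bits by conditioning on finitely many.

**Lemma 1.** *For $0<r<\mu$ and $p<\infty$, $\|B_N^r-b_N(r)\|_p=o(\sqrt N)$.*

*Proof.* We adapt the averaging method of Benjamini, Kalai and Schramm [15] and the binary encoding of [16]. See Appendix A. ∎

## IV. Transient Analysis

In this section, we first treat constant-rate traffic (Sections IV-A and IV-B), then bursty traffic, and finally the feedback scheme of [1].

### A. Bounds for Any Number of Hops

The age of a report can be traded for a change in the traffic rate.

**Theorem 1.** *Consider constant-rate traffic, with any $N\ge1$, $d\ge0$ and $\varepsilon,\varepsilon'\in(0,1)$.*

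*(a) For $0<r<\rho$,*
$$\hat w_\varepsilon(\mathbf 0,d)\le\lceil w_\varepsilon(r)+(\rho-r)d/r\rceil .$$

*(b) Let $\rho<r<\mu$, let $w\ge0$ be an integer, and suppose that $d\ge r\,(w_{\varepsilon'}(r)-w)/(r-\rho)$. Then $\mathbb P_{\mathbf x}(W>w)\ge\mathbb P(W>w)-\varepsilon'$ for every $\mathbf x$, and*
$$\mathbb E\,\big|\mathbb P(W>w\mid\mathbf x(-d))-\mathbb P(W>w)\big|\le2\varepsilon'.$$

*Proof.* If $S_{1,N}(-u,w)<\rho u$, then (2) gives $B_N^r(w)>rw+(r-\rho)u$.

In (a), only $u\le d$ is possible. A violation thus forces $B_N^r(w)>rw-(\rho-r)d$, which has probability at most $\varepsilon$ at the stated deadline.

In (b), the events with $u>d$ force $B_N^r(w)>rw+(r-\rho)d$, which has probability at most $\varepsilon'$. The events with $u\le d$ cause a violation for every $\mathbf x$. This proves the first claim. The second follows from $\mathbb E|Y-\mathbb EY|=2\mathbb E(\mathbb EY-Y)_+$. ∎

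Up to rounding, (a) says that a report can help while $d<r\,(w_\varepsilon(\rho)-w_\varepsilon(r))/(\rho-r)$. Part (b) says that it is of little use beyond a similar quotient taken from the right. On long routes there is a single threshold, as we show next.

### B. Long Routes at High Reliability

Let $\varepsilon=e^{-\lambda N}$ with $\lambda>0$, and let $d/N\to\beta\in(0,\infty)$. A sequence of reports has *profile* $X$ if $X$ is continuous on $[0,1]$ and $\max_k|X_k/N-X(k/N)|\to0$.

**Theorem 2.** *For constant-rate traffic, $h_\lambda(r)=\lim_N w_\varepsilon(r)/N$ exists for $0<r<\mu$. It is convex in $1/r$ and concave in $\lambda$. For $a,y>0$, define*
$$G(a,y)=\inf_{0<r<\mu}\,[\,a\,h_{\lambda/a}(r)+y/r\,].$$
*Then $G$ is concave and continuous, and*
$$h_\lambda(r)=\max_{u\ge0}\,[G(1,ru)-u],\tag{7}$$
*where $G(1,0)=G(1,0+)$. For reports with profile $X$, $\hat w_\varepsilon(\mathbf x,d)/N$ converges to*
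$$\max\Big\{\sup_{0\le k<1}[G(1-k,X(k)+\rho\beta)-\beta],\ \sup_{0<u\le\beta}[G(1,\rho u)-u]\Big\}.\tag{8}$$

*Proof.* See Appendix B. ∎

Stationary bounds at the actual rate were found in [1] to be poor substitutes for transient ones. Theorem 2 shows that the exact stationary deadlines at *all* rates do determine the optimal transient deadline to first order. We now define the *shelf life per hop* through the left derivative in the rate:
$$\delta_\lambda=\rho\,h_\lambda'(\rho-),\qquad\lambda\ge0.$$

**Theorem 3.** *Consider constant-rate traffic, with $\varepsilon=e^{-\lambda N}$, $\lambda>0$ and $d/N\to\beta\in(0,\infty)$.*

*(a) If $\beta\ge\delta_\lambda$, then $\min_{\mathbf x}\hat w_\varepsilon(\mathbf x,d)/N\to h_\lambda(\rho)$. Also $\hat w_\varepsilon(\mathbf x(-d),d)/N\to h_\lambda(\rho)$ in probability.*

*(b) If $\beta<\delta_\lambda$, the first quantity has a limit strictly below $h_\lambda(\rho)$. So does the second, provided that $\lambda>\lambda_0$. Here $\lambda_0<\infty$ depends only on $\rho$ and the law of $s$.*

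*(c) If $\mathbb P(s=0)=0$, then $\delta_\lambda>0$. For any service law, let $\theta_*>0$ solve $e^{\theta\rho}V(\theta)=1$ and put $\mu_*=-V'(\theta_*)/V(\theta_*)$. As $\lambda\to\infty$,*
$$h_\lambda(\rho)\sim\frac{\lambda}{\rho\theta_*},\qquad\frac{\delta_\lambda}{h_\lambda(\rho)}\to\frac{\mu_*}{\rho-\mu_*}.$$

*Proof.* By (7), $h_\lambda(1/z)=\max_{y\ge0}[G(1,y)-yz]$. The right derivative of this Legendre transform in $z$ is minus its smallest maximizer. Hence $\delta_\lambda$ is the smallest maximizer $u$ in (7) at $r=\rho$. For the empty report, (8) reduces to its second term, which equals $h_\lambda(\rho)$ exactly when $\beta\ge\delta_\lambda$. This proves the claims about the minimum.

By Lemma 1 and the monotonicity of $B_k$ in $k$, the actual report has the profile $X(k)=q(\rho)k$ in probability. We omit the argument $\rho$ from now on. Lemma 1 also gives $h_{\lambda'}\ge h_0$ for all $\lambda'>0$.

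Let $c$ be the right derivative of $h_\lambda$ in $\lambda$, and let $I(\lambda)=h_\lambda-c\lambda$. By concavity, $I$ is nondecreasing and $h_{\lambda'}\le I(\lambda)+c\lambda'$. Letting $\lambda'\to0$ gives $I\ge h_0$. Taking $r=\rho$ in the definition of $G$, we obtain
$$G(1-k,qk+\rho\beta)-\beta\le(1-k)h_{\lambda/(1-k)}+kh_0\le h_\lambda-k\,(I(\lambda)-h_0).\tag{9}$$
So the first term of (8) is at most $h_\lambda$, which completes (a).

Now let $\beta<\delta_\lambda$ and $I(\lambda)>h_0$. The left side of (9) is continuous in $k$ and is below $h_\lambda$ at $k=0$. Together with (9), this shows that its supremum is below $h_\lambda$. Thus (b) holds with $\lambda_0=\inf\{\lambda:I(\lambda)>h_0\}$. Appendix C shows that $\lambda_0<\infty$ and proves (c). ∎

### C. Bursty Traffic

We turn to a fixed reliability level, where the value of a report is of order $\sqrt N$ and can be found explicitly. In this subsection, the traffic is bursty and $q$ is differentiable at $\rho$. Put $\kappa=q'(\rho)$, so that $\delta_0=\kappa-h_0(\rho)$. The following lemma is the counterpart, for the present model, of the transport principle of [8]–[10].

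**Lemma 2.** *In every $L^p$, $B_N(t)=b_N(\rho)+\hat A(t-\lfloor\kappa N\rfloor,t)+o(\sqrt N)$.*

*Proof.* See Appendix D. ∎

In words, a burst spends $\kappa$ slots per hop, whereas a bit spends only $h_0(\rho)$. A message therefore catches up with the bursts injected during the preceding $\delta_0N$ slots.

**Theorem 4.** *Let the traffic be bursty and let $q$ be differentiable at $\rho$. Then $0<\delta_0<\kappa$ and $\operatorname{Var}W\sim\sigma^2\delta_0N/\rho^2$.*

*Let $d/N\to\beta\in[0,\infty)$ and $k/N\to(\delta_0-\beta)_+/\kappa$. Let $\mathcal I$ be any $\sigma$-field that determines $B_k(-d)$ and is contained in the history before slot $-d$. Then*
$$\frac{\operatorname{Var}\mathbb E[W\mid\mathcal I]}{\operatorname{Var}W}\to\Big(1-\frac{\beta}{\delta_0}\Big)_+,\tag{10}$$
$$\mathbb E[W\mid\mathcal I]=\mathbb EW+\frac{B_k(-d)-\mathbb EB_k}{\rho}+o(\sqrt N)\quad\text{in }L^2.\tag{11}$$
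*For fixed $\varepsilon\in(0,1)$, the conditional $(1-\varepsilon)$-quantile of $W$ is*
$$\mathbb E[W\mid\mathcal I]+z_\varepsilon\frac{\sigma}{\rho}\sqrt{N\min(\beta,\delta_0)}+o_P(\sqrt N),$$
*where $z_\varepsilon$ is the standard normal $(1-\varepsilon)$-quantile. In the limit, the arrivals $a_{-d},\dots,a_{-1}$ alone explain the fraction $\min(\beta/\delta_0,1)$ of the variance, and together with $\mathcal I$ they explain all of it.*

*Proof.* See Appendix E. ∎

To this order, the single number $B_k(-d)$ is as good as the whole backlog vector. Even in a fresh report, the nodes beyond the fraction $\delta_0/\kappa$ of the route add nothing.

### D. Hop-by-Hop Feedback

In [1], reports move one hop per slot, so a snapshot of the first $k$ nodes has age $k-1$. The full snapshot has $\beta=1$.

**Corollary 1.** *(a) Let $\lambda\ge0$ and $v=\min_{\theta>0} e^{\theta\rho}V(\theta)$. If $v<1/2$, then*
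$$\delta_\lambda\le\frac{\lambda+\log2}{\log(1/(2v))}.$$
*Hence, if $4ve^\lambda\le1$, the full snapshot has expired on arrival in the settings of Theorems 3 and 4.*

*(b) In the setting of Theorem 4, the snapshot of the first $\lfloor\delta_0N/(1+\kappa)\rfloor$ nodes explains the limiting fraction $\kappa/(1+\kappa)$ of the variance. This is strictly more than the fraction $(1-1/\delta_0)_+$ explained by the full snapshot.*

*Proof.* Take the minimizing $\theta$, and choose $r>\rho$ with $e^{\theta r}V(\theta)=1/2$. Then $\theta(r-\rho)=\log(1/(2v))$, and (4) gives $\theta rh_\lambda(r)\le\lambda+\log2$. Moreover, $(r-\rho)\delta_\lambda\le rh_\lambda(r)$. For $\lambda>0$ this follows from (7) with $u=\rho\delta_\lambda/r$, and for $\lambda=0$ from the convexity of $q$. This proves (a).

Part (b) is (10) with $\beta=\delta_0/(1+\kappa)$, together with $\delta_0<\kappa$. ∎

## V. Numerical Analysis

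The values in this section are computed from the limiting formulas, without simulation.

### A. Rayleigh Fading

Take $s=20\log_2(1+\bar\gamma Y)$ with $Y$ unit exponential, and $\rho=25$, as in [1]. Put $c=\rho\log2/20$ and $\theta=m\log2/20$ with $m>1$. Bounding the density of $Y$ by one gives $e^{\theta\rho}V(\theta)\le e^{mc}/(\bar\gamma(m-1))$. The choice $m=1+1/c$ yields $v\le5.61/\bar\gamma$.

On long routes, the full snapshot has therefore expired on arrival whenever $\bar\gamma\ge22.5\,e^\lambda$, or about $13.6+4.35\lambda$ dB. Conversely, at any fixed stable SNR, Theorem 3 shows that it is useful once $\lambda$ is large.

### B. On–Off Channels

Let $s$ be Bernoulli with mean $\alpha<1$. By (14) in the Appendix, $q$ is differentiable at every stable rate, and
$$h_0=\frac{1-\alpha}{\alpha-\rho},\qquad\delta_0=\frac{\rho(1-\alpha)}{(\alpha-\rho)^2},\qquad\frac{\delta_0}{\kappa}=\frac\rho\alpha .$$
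The fraction of the route needed in a fresh report is thus the utilization. The table gives the limiting explained variance for bursty traffic and $\alpha=0.9$.

| Utilization | $\delta_0$ | Full snapshot | Snapshot of Corollary 1(b) |
|---|---|---|---|
| 0.5 | 0.22 | 0 | 0.31 |
| 0.7 | 0.86 | 0 | 0.55 |
| 0.8 | 2.22 | 0.55 | 0.74 |
| 0.9 | 10 | 0.90 | 0.92 |

## VI. Conclusions

We have shown that, on long routes of i.i.d. links, a backlog report expires at an age equal to the traffic rate times the slope of the stationary deadline in that rate. Three matters remain open. We have not shown that $\lambda_0=0$ in Theorem 3(b). We have not excluded the countably many exceptional rates of Theorem 4 for general channels. Finally, Theorems 2–4 give no rates of convergence, so on short routes only Theorem 1 is a guarantee.

## References

[1] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Transient delay bounds for multi-hop wireless networks," arXiv:1806.03328, 2018.

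[2] R. Ibrahim and W. Whitt, "Real-time delay estimation based on delay history," *Manuf. Serv. Oper. Manag.*, vol. 11, 2009.

[3] S. Mostafavi, S. Egger, G. Dán, and J. Gross, "Predictability of performance in communication networks under Markovian dynamics," arXiv:2408.13196, 2024.

[4] R. Lübben, M. Fidler, and J. Liebeherr, "Stochastic bandwidth estimation in networks with random service," *IEEE/ACM Trans. Netw.*, vol. 22, 2014.

[5] C. Courcoubetis, V. A. Siris, and G. D. Stamoulis, "Application of the many sources asymptotic and effective bandwidths to traffic engineering," *Telecommun. Syst.*, vol. 12, 1999.

[6] F. Baccelli, A. Borovkov, and J. Mairesse, "Asymptotic results on infinite tandem queueing networks," *Probab. Theory Relat. Fields*, vol. 118, 2000.

[7] H. Kesten, "Aspects of first passage percolation," *Lecture Notes in Math.*, vol. 1180, 1986.

[8] P. A. Ferrari and L. R. G. Fontes, "Current fluctuations for the asymmetric simple exclusion process," *Ann. Probab.*, vol. 22, 1994.

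[9] T. Seppäläinen, "Diffusive fluctuations for one-dimensional totally asymmetric interacting random dynamics," arXiv:math/0108174, 2001.

[10] E. Cator, L. P. R. Pimentel, and M. Watanabe, "Influence of the initial condition in equilibrium last-passage percolation models," arXiv:1102.4737, 2011.

[11] B. Kołodziejek, E. Sorensen, and X. Zeng, "KPZ and Edwards-Wilkinson scale fluctuation bounds for a generalized class of lattice growth models," arXiv:2612.24334, 2026.

[12] H. Al-Zubaidy, J. Liebeherr, and A. Burchard, "Network-layer performance analysis of multihop fading channels," *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[14] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.

[15] I. Benjamini, G. Kalai, and O. Schramm, "First passage percolation has sublinear distance variance," *Ann. Probab.*, vol. 31, 2003.

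[16] M. Damron, J. Hanson, and P. Sosoe, "Sublinear variance in first-passage percolation for general distributions," *Probab. Theory Relat. Fields*, vol. 163, 2015.

[17] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, vol. 24, 1976.

## Appendix

### A. Proof of Lemma 1

Write $B=B_N^r(0)$, $b_N=b_N(r)$ and $Z=B-b_N$. Enumerate the paths ending at time $0$, and let $\gamma$ be the first optimal one in (2). For $r<r'<\mu$ we have $B_N^{r'}(0)\ge B+(r'-r)|\gamma|$, so $|\gamma|/N$ is bounded in every $L^p$.

If a cell $e$ lies in $\gamma$ and $s_e$ is lowered, then $\gamma$ remains the first optimal path. Thus $1\{e\in\gamma\}$ is nonincreasing in $s_e$. Also, replacing $s_e$ by $s'_e$ lowers $B$ by at most $1\{e\in\gamma\}(s'_e-s_e)_+$.

*Step 1: moments.* By (5), $\mathbb EZ^2\le CN$. Applying (5) to $Z|Z|^{j-1}$, which is increasing in $Z$, gives
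$$\mathbb E|Z|^{2j}\le(\mathbb E|Z|^j)^2+C_j\,\mathbb E\big[|\gamma|(1+|Z|^{2j-2})\big].$$
By Hölder's inequality, the last term is at most $C_jN(1+\|Z\|_{2j}^{2j-2})$. Induction over $j=2,4,8,\dots$ yields $\|Z\|_p\le C_p\sqrt N$. By interpolation, it now suffices to prove that $\mathbb E|Z|=o(\sqrt N)$.

*Step 2: adding a link.* The output of link $N$ on $[-\ell,0)$ is
$$D_\ell=B^r_N(-\ell)+r\ell-B\le S_N(-\ell,0),$$
and $x_{N+1}(0)=\max_{\ell\ge0}[D_\ell-S_{N+1}(-\ell,0)]$. By Doob's inequality for $S_N-S_{N+1}$, the terms with $\ell\le N^{3/4}$ contribute at most $CN^{3/8}$ to the mean.

Every other term has the form $Y_\ell-(\mu-r)\ell$, where $\mathbb EY_\ell^6\le C(N^3+\ell^3)$ by Step 1. Since $(y-c)_+\le y^6/c^5$ for $c>0$, these terms contribute at most
$$C\sum_{\ell>N^{3/4}}(N^3+\ell^3)\ell^{-5}\le C.$$
Hence $b_{N+1}-b_N\le CN^{3/8}$.

*Step 3: averaging.* Let $m=\lceil N^{1/16}\rceil$. For $0\le j<m$, let $B^{(j)}$ and $\gamma_j$ be the shifted copies of $B$ and $\gamma$ for links $j+1,\dots,j+N$. Put $F=m^{-1}\sum_jB^{(j)}$. Every $B^{(j)}$ is at most $B^r_{N+m}(0)$, so
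$$\mathbb E|F-B|\le2(b_{N+m}-b_N)=O(N^{7/16}).$$
It remains to show that $\operatorname{Var}F=o(N)$.

Let $\chi_e=m^{-1}\sum_j1\{e\in\gamma_j\}$ and $p_e=\mathbb E\chi_e$. A path has at most one cell in each slot. By shift invariance,
$$p_e\le1/m,\qquad\sum_ep_e=\mathbb E|\gamma|\le CN.$$
Replacing $s_e$ by $s'_e$ lowers $F$ by at most $\chi_e(s'_e-s_e)_+$.

*Step 4: the variance of $F$.* Write $s_e=Q(U_e)$, where $Q$ is the quantile function and the $U_e$ are independent uniform variables. The function $u\mapsto\mathbb E[\chi_e\mid U_e=u]$ is nonincreasing with integral $p_e$, so it is at most $p_e/u$. Let $\mathcal G$ be generated by the first $K$ binary digits of every $U_e$.

Apply (5) conditionally on $\mathcal G$, and split according to whether $U_e<\eta=2^{-J}$, where $J\le K$. This gives
$$\mathbb E\operatorname{Var}(F\mid\mathcal G)\le CN\big[(Q(\eta)-Q(0+))^2+\eta^{-1}\mathbb E(Q(U')-Q(U))^2\big].$$
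Here $U$ and $U'$ share their first $K$ digits and are otherwise independent. The last expectation tends to zero as $K\to\infty$, by martingale convergence. Choosing $\eta$ and then $K$ makes the bracket arbitrarily small, uniformly in $N$.

Next let $f=\mathbb E[F\mid\mathcal G]$, and let $U_e^b$ be $U_e$ with digit $b\le K$ flipped. If $U_e<1/4$, then $U_e^b<3/4$. For $j=1,2$, Jensen's inequality and the symmetry of the flip give
$$\mathbb E|\Delta_bf|^j\le2\,\mathbb E[\chi_eQ(U_e^b)^j]\le2p_e\,[Q(3/4)^j+4\mathbb Es^j].$$
By (6) with $M=m^{1/4}$, $\operatorname{Var}f\le CKN(1/\log m+m^{-1/2})=o(N)$. Adding the two parts of the variance completes the proof. ∎

### B. Proof of Theorem 2

For an integer $n\ge1$ and $y,\Lambda>0$, let
$$T(n,y,\Lambda)=\max\{t\ge0:\mathbb P(S_{1,n}(0,t)<y)>e^{-\Lambda}\}.$$
For $0<z<1$ we have $\binom{t+n-1}{t}z^t\le(1-z)^{-n}$. With $z=\sqrt{V(\theta)}$, the Chernoff bound gives
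$$T(n,y,\Lambda)\le\frac{2\,[\theta y+\Lambda-n\log(1-\sqrt{V(\theta)})]}{\log(1/V(\theta))}.\tag{12}$$
The function $T$ is nondecreasing in each argument. It is also superadditive, because paths on consecutive blocks of links and slots can be concatenated, and the blocks are independent. By Fekete's lemma,
$$g(a,y,\lambda)=\lim_N T(\lfloor aN\rfloor,yN,\lambda N)/N$$
exists and is finite on $(0,\infty)^3$. It is homogeneous and superadditive, hence concave and continuous. By monotonicity, the convergence is locally uniform.

*The transient deadline.* Let $F(\Lambda)$ be the largest of the $N+d$ numbers
$$T(N,\rho u,\Lambda)-u\ \ (1\le u\le d),\qquad T(N-k+1,X_k+\rho d,\Lambda)-d\ \ (1\le k\le N).$$
The probability of the union in (3) lies between the largest of the individual probabilities and their sum. Therefore
$$F(\lambda N)\le\hat w_\varepsilon(\mathbf x,d)\le1+F(\lambda N+\log(N+d))_+ .$$
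Divide by $N$ and rescale $u$ and $k$. The terms with $u\ge\eta$ or $k\le1-\eta$ converge uniformly.

In the limit, the terms with $u<\eta$ are at most $g(1,\rho\eta,\lambda)$, which exceeds the term $u=\eta$ by $\eta$. The terms with $k>1-\eta$ are at most $g(\eta,X(1)+\rho\beta,\lambda)-\beta$. By homogeneity and monotonicity,
$$g(\eta,X(1)+\rho\beta,\lambda)\le\frac{X(1)+\rho\beta}{X(1-\eta)+\rho\beta}\;g(\eta,X(1-\eta)+\rho\beta,\lambda).$$
Letting $\eta\to0$ proves (8) with $g$ in place of $G$. The positive part is immaterial, because (8) is nonnegative.

*The stationary deadline.* Fix $r$, and choose $\theta$ with $v=e^{\theta r}V(\theta)<1$. The events $S_{1,N}(-u,w)<ru$ with $u>KN$ have total probability at most
$$\sum_{u>KN}\binom{u+N-1}{u}v^u\le v^{KN/2}(1-\sqrt v)^{-N}.$$
For large $K$, this is at most $\varepsilon/2$. Applying the preceding argument to the remaining events gives
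$$\lim_N w_\varepsilon(r)/N=\sup_{0<u\le K}[g(1,ru,\lambda)-u]$$
for every large $K$. This proves (7) with $g$ in place of $G$. Convexity in $1/r$ follows on substituting $y=ru$. Concavity in $\lambda$ follows from the joint concavity of $g$.

*Inversion.* Let $\Phi(y)=g(1,y,\lambda)$. We have shown that $\Phi(y)\le h_\lambda(r)+y/r$. The law of large numbers for one link gives $\Phi(y)\ge y/\mu$. By concavity, every supergradient $z$ of $\Phi$ at a point $y>0$ then satisfies $z\ge1/\mu$.

If $z>1/\mu$, equality holds at $r=1/z$. If $z=1/\mu$, then $h_\lambda(r)\le\Phi(y)-y/\mu$, and equality is approached as $r\uparrow\mu$. Thus $\Phi(y)=\inf_r[h_\lambda(r)+y/r]$, and homogeneity gives $g(a,y,\lambda)=G(a,y)$. ∎

### C. Completion of the Proof of Theorem 3

By (4), for every $0<\theta<\theta_*$ we have $\rho h_\lambda\le(\lambda+C_\theta)/\theta$.

*Finiteness of $\lambda_0$.* Suppose that $I\equiv h_0$. Then $h_\lambda=h_0+c\lambda$ for all $\lambda$, and the preceding bound gives $\rho c\le1/\theta_*$.

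Let $\psi(\theta)=\log\mathbb Ee^{\theta B_1^\rho}$. For $0<\theta<\theta_*$, put $\lambda=\theta\psi'(\theta)-\psi(\theta)>0$. Since $B_N^\rho$ dominates a sum of $N$ independent copies of $B_1^\rho$, Cramér's theorem gives
$$\psi'(\theta)\le\rho h_\lambda\le q+\lambda/\theta=q+\psi'(\theta)-\psi(\theta)/\theta .$$
Hence $\psi(\theta)\le\theta q$, and by monotone convergence $\mathbb Ee^{\theta_*B_1^\rho}<\infty$.

Now $B_1^\rho$ has the law of $(B_1^\rho+\rho-s)_+$, with $s$ independent of $B_1^\rho$. The argument of the positive part is negative with positive probability, because $\rho<\mu$. Therefore
$$\mathbb Ee^{\theta_*B_1^\rho}>\mathbb Ee^{\theta_*B_1^\rho}\cdot e^{\theta_*\rho}V(\theta_*)=\mathbb Ee^{\theta_*B_1^\rho},$$
a contradiction.

*Part (c).* If $\mathbb P(s=0)=0$, then $V(\theta)\to0$ as $\theta\to\infty$, and (12) gives $G(1,0)=0$. Since $h_\lambda\ge h_0\ge\mathbb E(\rho-s)_+/\rho>0$, the point $u=0$ is not a maximizer in (7). So $\delta_\lambda>0$.

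The Cramér rate of $s$ at $\mu_*$ is $\theta_*(\rho-\mu_*)$. Using a single link gives $G(1,\mu_*t)\ge t$ for $t=\lambda/(\theta_*(\rho-\mu_*))$, and so $h_\lambda\ge\lambda/(\rho\theta_*)$. Both this bound and the upper bound apply at all rates $r$ near $\rho$. Thus $h_\lambda(r)/\lambda\to1/(r\theta_*(r))$ there.

These functions are convex in $1/r$ and their limit is differentiable, so their one-sided derivatives converge. Implicit differentiation gives $\theta_*'(\rho)=-\theta_*/(\rho-\mu_*)$, which yields the stated ratio. ∎

### D. Proof of Lemma 2

By stationarity, take $t=0$. For $p>2$, a decomposition into dyadic blocks and (T1) give the maximal inequality
$$\Big\|\max_{\ell\le n}|\hat A(-\ell,0)|\Big\|_p\le C\sum_{2^j\le n}(n/2^j)^{1/p}2^{j/2}\le C\sqrt n.$$
Summing over dyadic ranges, $R=\sup_\ell|\hat A(-\ell,0)|/(N+\ell)$ satisfies $\|R\|_p\le C/\sqrt N$.

Fix $\eta>0$ with $\rho+2\eta<\mu$. By (T1) and a union bound, $M=\sup_\ell[\hat A(-\ell,0)-\eta\ell]$ has finite moments of all orders. Moreover,
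$$A(-\ell,0)-S_{1,N}(-\ell,0)\le B_N^{\rho+2\eta}+M-\eta\ell .$$
So (2) has a maximizing length $L$, and $L/N$ is bounded in every $L^p$. The same holds for a maximizing length $L'$ of $B_N^\rho$. Optimality gives
$$\hat A(-L',0)\le B_N-B_N^\rho\le\hat A(-L,0).\tag{13}$$
Both outer terms are $O(\sqrt N)$ in every $L^p$, because $|\hat A(-\ell,0)|\le R(N+\ell)$. Differentiability has not been used so far.

For every $0<r<\mu$, (2) and Lemma 1 give
$$(r-\rho)L\le B_N^r-B_N+\hat A(-L,0)=N(q(r)-q(\rho))+o_P(N).$$
Letting $r$ approach $\rho$ from both sides shows that $L/N\to\kappa$ in probability. Likewise $L'/N\to\kappa$.

By the maximal inequality, both outer terms of (13) equal $\hat A(-\lfloor\kappa N\rfloor,0)+o_P(\sqrt N)$. The moment bounds upgrade this to every $L^p$, and Lemma 1 completes the proof. ∎

### E. Proof of Theorem 4

*Positivity.* First let $s$ be Bernoulli($\alpha$), with i.i.d. Bernoulli($r$) arrivals and $r<\alpha$. The first queue is a birth–death chain with mean $r(1-\alpha)/(\alpha-r)$. Its stationary output is again i.i.d. Bernoulli($r$) [17], so every queue has this mean. By (13), this mean equals $q(r)$. After scaling, a channel that offers $c$ bits with probability $\alpha$, and none otherwise, has
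$$h_0(r)=\frac{1-\alpha}{\alpha-r/c}.\tag{14}$$

For general $s$, let $\pi=\mathbb P(s=0)$. Compare $s$ with the smaller capacity $\eta1\{s\ge\eta\}$, and let $r\to0$ and then $\eta\to0$. By (14), $h_0(0+)\le\pi/(1-\pi)$.

If $\pi>0$, condition on the set of cells with zero capacity. Jensen's inequality in (2), with (14), gives
$$h_0(\rho)\ge\frac{\pi}{(1-\pi)(1-\rho/\mu)}.$$
If $\pi=0$, then $h_0(\rho)\ge\mathbb E(\rho-s)_+/\rho>0$. In both cases $h_0(\rho)>h_0(0+)\ge0$, and in particular $\delta_0<\kappa$.

Since $q$ is convex and $q(0)=0$, we have $\delta_0\ge0$. If $\delta_0=0$, the tangent to $q$ at $\rho$ passes through the origin. Then $h_0(r)\ge h_0(\rho)$ for all $r$, which contradicts $h_0(\rho)>h_0(0+)$.

*Linearizing the delay.* Write $b_N=b_N(\rho)$ and $\ell=\lfloor\delta_0N\rfloor$, and set
$$Y=\frac{W-b_N/\rho}{\sqrt N},\qquad Y'=\frac{\hat A(-\ell,0)}{\rho\sqrt N}.$$
Fix $y$ and let $w=\lfloor b_N/\rho+y\sqrt N\rfloor$. Then $w-\lfloor\kappa N\rfloor=-\ell+o(N)$, so Lemma 2 and (T1) give
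$$B_N(w)-A(0,w)=\rho\sqrt N\,(Y'-y)+o_P(\sqrt N).$$
The left side is nonpositive exactly when $Y\le y$. Since $Y'$ is tight, applying this on a finite grid of values $y$ shows that $Y-Y'\to0$ in probability.

For $|y|\ge2$ and $w\ge0$, the left side differs from $b_N-\rho w$ by at most $C\sqrt{|y|N}$ in $L^p$, while $|b_N-\rho w|\ge\rho|y|\sqrt N/2$. Markov's inequality therefore gives $\mathbb P(|Y|>y)\le C_py^{-p/2}$ for $y\ge2$. Hence $Y-Y'\to0$ in $L^2$.

Put $d'=\min(d,\ell)$, $\xi=\hat A(-\ell,-d')/\rho$ and $\zeta=\hat A(-d',0)/\rho$. We have shown that
$$W=\mathbb EW+\xi+\zeta+o(\sqrt N)\quad\text{in }L^2.\tag{15}$$

*Conditioning.* By (T2) and the uniform integrability supplied by (T1), $\operatorname{Var}\hat A(0,t)\sim\sigma^2t$. For the same reason, the conditional mean of $\hat A(0,t)$ is $o(\sqrt t)$ in $L^2$, given either the earlier or the later arrivals. With (15), the first fact gives the formula for $\operatorname{Var}W$.

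Lemma 2 for the first $k$ links gives $B_k(-d)-\mathbb EB_k=\rho\xi+o(\sqrt N)$. Thus $\xi$ is within $o(\sqrt N)$ of an $\mathcal I$-measurable variable. The traffic is independent of the channels, so $\mathbb E[\zeta\mid\mathcal I]=o(\sqrt N)$. Conditioning (15) proves (11). Then (10) follows from
$$\operatorname{Var}\xi=\sigma^2(\delta_0-\beta)_+N/\rho^2+o(N).$$

The residual $W-\mathbb E[W\mid\mathcal I]$ equals $\zeta+o(\sqrt N)$. By (T2), its conditional law after division by $\sqrt N$ converges in probability to $\mathcal N(0,\sigma^2\min(\beta,\delta_0)/\rho^2)$. This gives the quantile.

Finally, $a_{-d},\dots,a_{-1}$ determine $\zeta$, and the conditional mean of $\xi$ given these arrivals is $o(\sqrt N)$. The last two claims now follow from (15). ∎
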